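# On the complexity of pathfollowing with one concave quadratic constraint and some applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the standard embedding used by Mbunga to minimize a strictly convex quadratic function over a polytope with one concave quadratic constraint. The problem remains hard when turning points and failures of the constraint qualification are absent. For every fixed bound k ≥ 2 on the rank of the concave constraint, the following task is complete for the class UEOPL (Unique End of Potential Line): find a stationary point for t = 1, or a witness that the stationary points do not form a single regular path. To our knowledge, this is the first complete problem for this class whose input contains no circuit. Finding any feasible point is hard for the promise version of UEOPL even if the rank is two, the enlarged Mangasarian-Fromovitz constraint qualification holds, and there is exactly one stationary point for each t ∈ [0,1]. The same hardness holds for concave quadratic programs of rank two with exactly one Karush-Kuhn-Tucker point.

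**Keywords:** parametric optimization, pathfollowing methods, reverse convex constraint, turning point, total search problems

## 1 Introduction

We consider the problem

(P₂) min{f(x) | x ∈ M}, f(x) := (x − x°)ᵀD(x − x°), M := {x ∈ P | g(x) ≤ 0},

where

P := {x ∈ Rⁿ | g_j(x) := a_jᵀx + b_j ≤ 0, j ∈ J}, J := {1,…,s},

g(x) := g_{s+1}(x) := xᵀAx + aᵀx + b.

The data are rational, D is positive definite and A is negative semidefinite. This is the second of the two double quadratic problems of Mbunga [14], from whom we take three conditions:

- (C1) P is a bounded polyhedron.
- (C2) x° ∈ int P, g(x°) > 0 and ∇g(x°) ≠ 0.
- (C3) M = cl int M.

The problem is embedded in the family

P₂(t): min{f(x) | x ∈ M(t)}, M(t) := {x ∈ P | g(x,t) := g(x) + (t − 1)g(x°) ≤ 0},

and a path is followed from (x°,0) towards t = 1. Condition (C4) of [14] asks that this family be regular in the sense of Jongen, Jonker and Twilt [12].

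The path may end at a turning point where the Mangasarian-Fromovitz constraint qualification (MFCQ) fails and the jumps of [10] are unavailable. Theorem 4 of [14] excludes this by means of the enlarged condition

(EnMFCQ) for each x ∈ P there is a ξ with g_j(x) + ∇g_j(x)ᵀξ < 0 for all j ≤ s + 1 with g_j(x) ≥ 0.

We ask whether this guarantee of success can be improved to an efficient method.

**The ideal situation**

Suppose that the EnMFCQ holds and that P₂(t) has exactly one stationary point for each t ∈ [0,1]. These points form a continuous path of global minimizers, and no jump is needed. We prove that even then, with rank A = 2, finding any point of M is hard for the class PromiseUEOPL of Fearnley, Gordon, Mehta and Savani [8]. This class contains the P-matrix linear complementarity problem, simple stochastic games and the search for the sink of a unique sink orientation. Unless the whole class can be solved in polynomial time, no rule for starting points, jumps or restarts gives a polynomial method.

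For fixed rank we prove a matching upper bound, under a nondegeneracy condition on the stationary points that follows from (C4). Our hard instances satisfy this condition. We do not claim that they satisfy (C4) in full. Their coefficients have polynomial length but may be exponentially large.

**Earlier work**

Exponentially long paths are known for convex parametric quadratic programs [9] and for the active-set method in convex quadratic maximization [2]. These bounds concern particular methods. Global minimization is NP-hard with one negative eigenvalue [16]. Finding a Karush-Kuhn-Tucker (KKT) point of a quadratic program is complete for the class CLS ⊇ UEOPL [7], already with two negative eigenvalues [13]. These hardness theorems do not require the KKT point to be unique.

The complete problem for UEOPL given in [8] has circuits as its input, and the authors ask for further complete problems. Corollary 1 provides one. It does not decide their conjecture that the P-matrix complementarity problem is complete.

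Section 2 contains the definitions, and Section 3 the upper bound. Section 4 constructs the hard examples, and Section 5 makes them nondegenerate. Section 6 gives two applications.

## 2 Theoretical background

We assume (C1) and (C2), admit all real t, and put J_o(x) := {j ∈ J | g_j(x) = 0}. A point x ∈ M(t) is *stationary* if there are multipliers λ ≥ 0 and μ_j ≥ 0 with λg(x,t) = 0 and

∇f(x) + λ∇g(x) + Σ_{j∈J_o(x)} μ_j a_j = 0.

Such μ_j exist if and only if

(∇f(x) + λ∇g(x))ᵀ(x′ − x) ≥ 0 for all x′ ∈ P. (1)

If λ = 0, then x = x°. Hence g(x,t) = 0 at every stationary point with t ∈ [0,1]. A *KKT point of g on P* is an x ∈ P with ∇g(x)ᵀ(x′ − x) ≥ 0 for all x′ ∈ P. The following facts are standard.

**Lemma 1.**

(a) The MFCQ fails at x ∈ M(t) if and only if g(x,t) = 0 and x is a KKT point of g on P. The EnMFCQ holds if and only if g < 0 at all these KKT points.

(b) If the MFCQ holds at x̄ ∈ M(t̄), the multipliers of the stationary points near (x̄,t̄) are bounded.

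(c) If, in addition, x̄ is a strict local minimizer of P₂(t̄), then for all t near t̄ there are stationary points x(t) with x(t) → x̄ as t → t̄.

*Proof.* (a) If ∇g(x)ᵀ(x′ − x) < 0 for some x′ ∈ P, we may take x′ ∈ int P. A large multiple of x′ − x is then the required vector. Conversely, the required vector points into P and decreases g.

(b) Otherwise, a limit of normalized multipliers contradicts the MFCQ.

(c) Minimize f over the intersection of M(t) with a small closed ball around x̄. By the MFCQ, M(t) contains points tending to x̄, so the minimizers tend to x̄. They are eventually local minimizers satisfying the MFCQ. □

**Definition 1.** A stationary point (x̄,t̄) is *simple* if the a_j, j ∈ J_o(x̄), are linearly independent and every multiplier vector has μ_j = 0 for at most one j ∈ J_o(x̄). It is a *turning point* if the stationary points near it all have t ≤ t̄, or all have t ≥ t̄.

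**Definition 2 (the problem PATH_k).** Given (P₂) with (C1), (C2) and rank A ≤ k, find one of the following:

- (S) a stationary point of P₂(1);
- (V1) two different stationary points of P₂(t) for the same t ∈ [0,1];
- (V2) a t ∈ [0,1] and an x ∈ M(t) such that the MFCQ fails at x, or (x,t) is a stationary point that is a turning point or is not simple.

Points are given by real algebraic coordinates in a common number field. We call (V1) and (V2) *violations*, and an instance without violations *ideal*.

**Remark 1.** An instance with (C4), the EnMFCQ and one stationary point for each t ∈ [0,1] is ideal. Its stationary points are of Type 1, 2, 3 or 5, and the conditions defining these types in [12] make them simple. They are unique global minimizers, so Lemma 1(c) excludes turning points.

**The class UEOPL**

An instance of UniqueEOPL [8] consists of circuits S, Π: {0,1}^ν → {0,1}^ν and a circuit V with nonnegative integer values, where Π(0) = 0 ≠ S(0) and V(0) = 0. One seeks

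- (U1) a v with Π(S(v)) ≠ v,

or one of the violations

- (UV1) a v with S(v) ≠ v, Π(S(v)) = v and V(S(v)) ≤ V(v);
- (UV2) a v ≠ 0 with S(Π(v)) ≠ v;
- (UV3) v ≠ v′, neither fixed by S, with V(v) = V(v′) or V(v) < V(v′) < V(S(v)).

The class UEOPL consists of the search problems that reduce to UniqueEOPL in polynomial time. PromiseUEOPL is defined in the same way from the instances without violations. A reduction is *promise-preserving* if it maps instances without violations to instances without violations.

We use a normal form, which we call LINE. A power of two N ≥ 32 is given in binary. For each pair (i,v) of a *position* 0 ≤ i ≤ N and a *label* 0 ≤ v < N, circuits decide whether the pair is *marked*. They also name its successor (i + 1, succ(i,v)) if i < N, and its predecessor (i − 1, pred(i,v)) if i > 0. The pair (0,0) is marked. One seeks

- (L0) a marked pair at position N,

or one of the violations

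- (L1) two marked pairs at the same position;
- (L2) a marked pair whose successor or predecessor is unmarked.

**Lemma 2** (cf. [8]). LINE and UniqueEOPL are equivalent under promise-preserving reductions.

*Proof.* Given an instance of LINE, put V(i,v) := i. Let S and Π send each marked pair to its successor and predecessor, where these exist, and fix everything else. Then (UV1) cannot occur, and (UV3) gives (L1). Every (UV2), and every (U1) at a position below N, exhibits (L1) or (L2). A (U1) at position N is (L0).

Conversely, let N exceed 2^ν and all values of V. Mark (i,v), for v ∈ {0,1}^ν, if V(v) ≤ i and either v satisfies (U1) or i < V(S(v)). Then (0,0) is marked unless 0 satisfies (UV1). Let succ(i,v) be v if (i + 1,v) is marked, and S(v) otherwise. Define pred in the same way with i − 1 and Π.

Now (L0) gives (U1), and (L1) gives (U1) or (UV3). If a marked pair (i,v) has an unmarked successor, then S(v) satisfies (UV1). If v ≠ 0 occurs in a marked pair, there are three possibilities: v satisfies (UV2), or Π(v) satisfies (UV1), or S(Π(v)) = v and V(Π(v)) < V(v). In the last case, as for v = 0, the predecessor is marked. So (L2) gives a violation.

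Without violations, the last case shows that all marked labels lie on the path 0, S(0), S(S(0)), …, up to its first point satisfying (U1). Since V increases along this path, (L1) does not occur either. □

**Two tools**

(T1) *Hoffman's bound* [17, Chapter 10]. From a rational matrix one can compute in polynomial time a number H with the following property. If a system of linear inequalities with this matrix is solvable, and a point violates each inequality by at most ϵ, then there is a solution within distance Hϵ of that point.

(T2) *Real algebra in fixed dimension* [3]. For first-order formulas over the reals with a bounded number of variables, one can decide truth, eliminate quantifiers and compute a satisfying point in polynomial time. Distinct real roots of integer polynomials of degree and coefficient length at most ℓ differ by at least 2^(−poly(ℓ)).

## 3 Properties of the embedding for fixed rank

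**Theorem 1.** For every fixed k there is a promise-preserving polynomial reduction from PATH_k to LINE.

*Proof.* **Step 1 (pieces).** Write ∇g(x) = B(1, Ex), with B of size n × (k + 1) and E of size k × n. Call I ⊂ J *independent* if the a_j, j ∈ I, are linearly independent. For such an I and ξ = (ξ₀,…,ξ_k), consider the linear system

2D(x − x°) + Bξ + Σ_{j∈I} μ_j a_j = 0, g_j(x) = 0 (j ∈ I).

It has a unique solution x_I(ξ), μ_I(ξ), which is affine in (ξ,x°). Let Σ_I be the set of points (x_I(ξ),t) such that

(ξ₁,…,ξ_k) = ξ₀ E x_I(ξ), (2)

and ξ₀ ≥ 0, μ_I(ξ) ≥ 0, x_I(ξ) ∈ P, g(x_I(ξ),t) = 0, 0 ≤ t ≤ 1.

Thus Σ_I consists of the stationary points with t ∈ [0,1] at which I is active and supports some multiplier vector μ. By Carathéodory's theorem, these sets cover all stationary points with t ∈ [0,1]. Lemma 1(b) and Definition 1 give:

(i) A point of cl Σ_I at which the MFCQ holds belongs to Σ_I.

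(ii) If Σ_I ∩ Σ_{I′} contains a simple point, then |I △ I′| ≤ 2.

Both Σ_I and its closure are described in the coordinates (ξ,t), so (T2) applies. Let Θ_I be the projection of Σ_I to the t-axis. By (T2) we can choose a power of two N ≥ max{32, 2^s}, of polynomial length, such that distinct points of ⋃_I ∂Θ_I differ by more than 1/N. Put t_i := i/N.

**Step 2 (the line).** The labels encode subsets of J, with 0 for the empty set. Mark (i,I) if I is independent and there is a point (x,t_i) ∈ Σ_I with J_o(x) = I. The pair (0,∅) is marked, (L0) yields (S), and (L1) yields (V1).

To compute succ(i,I), search for an independent I′ with |I △ I′| ≤ 2 and t_{i+1} ∈ Θ_{I′}. If there is one, compute a point (x′,t_{i+1}) ∈ Σ_{I′} and return J_o(x′). Otherwise return I. Define pred in the same way with t_{i−1}.

**Step 3 (a broken line yields (V2)).** Let (i,I) be marked and have an unmarked successor. If the search found an I′, then J_o(x′) is not independent, so (x′,t_{i+1}) is not simple.

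Otherwise t_{i+1} ∉ Θ_I, and t̄ := sup(Θ_I ∩ [t_i,t_{i+1}]) lies in ∂Θ_I. Compute a point (x̄,t̄) ∈ cl Σ_I. We claim that it satisfies (V2).

Suppose it does not. By (i) it lies in Σ_I, so t̄ < t_{i+1}. As it is no turning point, it is a limit of stationary points with t > t̄. We may take these from a single set Σ_{I′}, and (i) and (ii) give |I △ I′| ≤ 2. The interval (t̄,t_{i+1}] meets Θ_{I′}, and by the choice of N it contains no point of ∂Θ_{I′}. Hence t_{i+1} ∈ Θ_{I′}, and the search would have succeeded.

An unmarked predecessor is treated symmetrically. Since (L1) and (L2) always yield violations, the reduction is promise-preserving. □

**Remark 2.** Solutions of PATH_k can be checked in polynomial time if multipliers are supplied with them. For a simple point with the MFCQ, the test for a turning point involves at most s + 1 of the sets Σ_I, and (T2) applies to each.

## 4 Hard examples

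**Theorem 2.** There is a polynomial reduction from LINE to PATH₂. If the instance of LINE has no violation, the resulting problem has rank A = 2 and the following properties.

- (E1) (C1), (C2), (C3) and the EnMFCQ hold.
- (E2) For each t ∈ [0,1], P₂(t) has exactly one stationary point. It is the global minimizer and depends continuously on t.
- (E3) These points are simple, and none is a turning point.
- (E4) The solution of LINE is obtained from any point of M by rounding one coordinate.

Together with Lemma 2 and Theorem 1, this gives:

**Corollary 1.** For every fixed k ≥ 2, PATH_k is UEOPL-complete. Its restriction to ideal instances is PromiseUEOPL-complete.

*Plan of the proof.* We draw the line as a valley in the plane, as in [11, 6], and reproduce this landscape by g on a polytope. Planar landscapes were simulated by indefinite quadratic programs in [7]. The new difficulty is exact uniqueness, since a polyhedral approximation creates small ripples and, with them, additional stationary points.

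We therefore take the maximum of two functions and approximate each separately. The valley then has a sharp floor, which the ripples cannot split. Near the starting point we use instead the convexity of the Lagrangian. The proof is completed in Section 5.

### 4.1 A valley in the plane

Put T := N(N + 2) and R := 2T + 5, and consider the triangle

U := {u = (p,q) | p ≤ T, |q| ≤ R(p + 1)}.

Let φ(r) := 3r² − 2r³ on [0,1], extended by 0 to the left and by 1 to the right. For a sequence of labels v₀ = 0, v₁, …, v_N, define

w(p) := Σ_{i=0}^{N−1} 4(v_{i+1} − v_i) φ(p − i(N + 2) − v_i − 1).

Thus w moves from 4v_i to 4v_{i+1} during a unit interval whose location reveals v_i. We have 0 ≤ w ≤ R − 1 and |w′| ≤ R. Moreover, w = 0 for p ≤ 1 and w = 4v_N for p ≥ T − 1. We call u* := (T, 4v_N) the *end point*.

For ε = ±1 put

y := q − w(p), β := (max{1 − y², 0})²,

F_ε(u) := p + 5 − (2p + 5 − εy)β, F := max{F₊, F₋}.

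The functions F_ε have locally Lipschitz gradients. On U, direct computation gives

F + p = (2p + 5)(1 − β) + |y|β ≥ min{|y|, 1}, (3)

∇F_εᵀ(1, w′(p)) = 1 − 2β, (4)

∂_qF_ε = εβ + 4y max{1 − y², 0}(2p + 5 − εy), (5)

sgn(y) ∂_qF_ε ≥ β if |y| ≥ 1/4. (6)

For (6), note that 2p + 5 − εy ≥ 2 when |y| ≤ 1.

An instance of LINE defines the following **local rule** at a point (p,q).

1. Let i be the element of {0,…,N − 1} nearest to ⌊p/(N + 2)⌋.
2. Put v′ := ⌊q/4 + 1/2⌋ and v″ := ⌊p⌋ − i(N + 2) − 1. The *candidates* are v′, v″ and pred(i + 1,v′), as far as they are defined and are labels.
3. If (i,v) is marked for some candidate v, take the first such v. Return the values and gradients of F_± computed with v_i = v and v_{i+1} = succ(i,v).
4. Otherwise return the value and gradient of p + 5.

A point u ∈ U is *clean* for a sequence if, within distance 1 of u, the rule returns the values and gradients of the functions F_± of that sequence.

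**Lemma 3.**

(a) If the instance has no violation, all points are clean for the sequence of marked labels.

(b) For any instance and any three points of U, a polynomial-time test either solves the instance or establishes the following: there is a sequence for which the three points are clean and have distance greater than 1 from u*.

*Proof.* Take any sequence and a point with |y| < 1. According as p lies before, inside or after the unit interval mentioned above, we have

v_i = v′, or v_i = v″, or v_{i+1} = v′. (7)

Where |y| ≥ 1, the functions F_± agree with p + 5 to first order. This proves (a).

For (b), enclose the unit discs around the three points in rational squares of side 4. On these squares the triple (i,v′,v″) takes boundedly many values, and v′, v″ take at most 21 values in all. Collect (0,0) and the marked pairs among

(i,v′), (i,v″), (i + 1,v′), (i, pred(i + 1,v′)),

and add their successors and predecessors. If the collection shows (L0), (L1) or (L2), we are done.

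Otherwise all its pairs are marked, and it prescribes at most one label at each position and none at position N. Fill the remaining positions with a label different from all values of v′ and v″.

Wherever the rule finds a marked candidate, it uses the labels v_i and v_{i+1} of this sequence. Wherever |y| < 1, the label in (7) is a prescribed one, so there is a marked candidate. Hence the three points are clean. If u* lay in one of the squares, v_N would be a value of v′, which it is not. □

### 4.2 A polyhedral lifting

The next lemma combines repeated folding [5, 4], the forcing of binary variables by a single square [16], and the product inequalities of [15].

Let Ω be a square with integer corners and h a power of 1/2. Suppose a circuit assigns to each point γ of the grid hZ² near Ω an affine function ℓ_γ, with coefficients in binary fixed-point format. Put

Λ_r(u) := max{ℓ_γ(u) | ‖u − γ‖_∞ ≤ rh}.

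**Lemma 4.** One can compute in polynomial time a number K₀ with the following property. For all rational K ≥ K₀ and δ > 0, one can compute in polynomial time a system Q of linear inequalities in variables (u,z,χ), with z ∈ R. The system bounds χ and bounds z only from below. The function Ψ(u) := min{z | (u,z,χ) solves Q for some χ} satisfies

K‖u‖² + Λ₁(u) − δ ≤ Ψ(u) ≤ K‖u‖² + Λ₁₀(u) for u ∈ Ω.

*Proof.* A translation and a scaling change ‖u‖² by a constant factor and an affine function. So we may assume h = 1 and Ω ⊂ [16, 2^m − 16]². The system has one block, with its own auxiliary variables, for each c ∈ {0,…,15}².

**Step 1 (folding).** For each coordinate i = 1, 2 put r_m := u_i + c_i. Introduce variables r_j for −m′ ≤ j < m and π_j for 4 ≤ j < m. With ρ := r₂ + r₃ − 4, require

|r_{j+1} − 2^j| ≤ r_j ≤ 2^j, 0 ≤ π_j ≤ 1,

π_j ≤ r_j + (r_{j+1} − 2^j) + ρ, 1 − π_j ≤ r_j − (r_{j+1} − 2^j) + ρ. (8)

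The sum σ_i := Σ_j (r_j² − (r_{j+1} − 2^j)²) has nonnegative terms. Define the affine function

Y_i := Σ_j (2^{j+1} r_{j+1} − 4^j) − 2c_i u_i − c_i².

Telescoping gives

Y_i = u_i² + σ_i − r_{−m′}². (9)

The *exact values* are r_m* := r_m and r_j* := |r_{j+1}* − 2^j|. Thus r_j* is the distance from r_m to the odd multiples of 2^j.

On a cell 16n_i < r_m < 16n_i + 16, with n_i an integer, the signs of r_{j+1}* − 2^j for j ≥ 4 are constant. Let π_j* be 1 for a positive sign and 0 for a negative one. These bits determine n_i, because the midpoint of the cell is recovered from r₄* = 8 by r_{j+1}* = 2^j ± r_j*.

On the closed cell we have ρ* = 2 max{r₃* − 4, 0} and r_j* ≥ 8 − r₃* for j ≥ 4. Hence 2r_j* + ρ* ≥ 8, and the exact values satisfy (8).

**Step 2 (the circuit).** From the bits of both coordinates, a circuit of NOT and AND gates computes the point γ with γ_i := 16n_i + 10 − c_i, and then the digits of ℓ_γ. The value ℓ_γ(u) is a fixed linear combination of the products of these digits with 1, u₁/2^m and u₂/2^m.

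Represent NOT by π ↦ 1 − π. Represent each AND gate and each of these products, with factors π and π′, by a new variable π″ subject to

max{0, π + π′ − 1} ≤ π″ ≤ min{π, π′}.

Let W be the resulting linear expression for ℓ_γ(u).

One factor always has exact value 0 or 1. So the error of π″ is at most the sum of the errors of π and π′. We can therefore compute K₀, independently of m′, such that |W − ℓ_γ(u)| is at most K₀/4 times the largest error of an input bit. The last inequality of the block is

z ≥ K(Y₁ + Y₂) + W.

**Step 3 (the bounds).** In every block choose closed cells containing the two values r_m, and take the exact values. Then σ_i = 0 and ‖u − γ‖_∞ ≤ 10. This gives the upper bound.

For the lower bound, let ‖u − γ‖_∞ ≤ 1, and consider the block with γ_i + c_i ≡ 10 (mod 16). In each coordinate r₃* ∈ [1,3]. Hence ρ* = 0 and r_j* ≥ 1 for 2 ≤ j < m.

For any solution of the block put d_j := r_j − |r_{j+1} − 2^j| ≥ 0 and D_j := Σ_{l≥j} d_l. By induction, |r_j − r_j*| ≤ D_j. Consequently

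σ_i ≥ Σ_{j≥2} 2d_j |r_{j+1} − 2^j| ≥ Σ_{j≥2} 2d_j max{1 − D_{j+1}, 0} ≥ 2∫₀^{D₂} max{1 − r, 0} dr ≥ min{D₂, 1}.

By (8), |π_j − π_j*| ≤ min{4D₂, 1} ≤ 4σ_i. Thus W ≥ ℓ_γ(u) − K(σ₁ + σ₂), and (9) yields

z ≥ K‖u‖² + ℓ_γ(u) − 2K·4^(−m′).

It remains to choose m′ with 2K·4^(−m′) ≤ δ. □

### 4.3 The instance

We first apply Lemma 3(b) to the origin. If this solves LINE, the reduction outputs a fixed instance. That cannot happen for an instance without violations, since only the positions 0, 1 and 2 are examined. So assume that the origin is clean for some sequence. All numbers chosen below have polynomial length.

**The constants.** Let the square Ω contain the 1-neighbourhood of U. Choose an integer L ≥ 1, polynomial in N, such that for every sequence ‖∇F_ε‖ ≤ L and ∇F_ε is (L/2)-Lipschitz on the 1-neighbourhood of Ω. Put

η := 1/(100R²L), ω := η/(12R),

and take a grid width h ≤ η/(8L). For each sign ε, the values returned by the local rule define

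ℓ_γ(u) := F_ε(γ) + ∇F_ε(γ)ᵀ(u − γ) + L(2γᵀu − ‖γ‖²).

Let K ≥ 1 be admissible in Lemma 4 for both signs, and put

κ := K + L, λ₀ := ωη²/(4κT), δ := λ₀/20.

**The polytope.** Lemma 4 with accuracy δ/2 gives two systems Q₊ and Q₋. Let Z > 0 exceed their upper bounds on U. In the variables x = (u,z,χ₊,χ₋), consider the inequalities

u ∈ U, z ≤ Z, (u,z,χ_ε) solves Q_ε for ε = ±1.

We obtain P by relaxing each of them, except the three sides of U, by a positive amount less than 1. These amounts are fixed in Section 5. By (T1) we can require them to be so small that the two value functions decrease by at most δ/2.

Let Ψ₊ and Ψ₋ be the value functions of the relaxed systems. They are convex. Put

Ψ := max{Ψ₊, Ψ₋}, G_ε := Ψ_ε − κ‖·‖², G := max{G₊, G₋}.

The projection of P to the variables (u,z) is {u ∈ U, Ψ(u) ≤ z ≤ Z}. By (T1) there is an H, independent of the relaxations, with the following property. For every x ∈ P and every (u′,z′) in this projection, some x′ ∈ P over (u′,z′) satisfies

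‖x′ − x‖ ≤ H(‖u′ − u‖ + |z′ − z|). (10)

Put K′ := 2κ max_Ω ‖u‖ + L + 1 and c* := η/(H(1 + K′)).

**The constraint and the objective.** Define

g(x) := g₀(x) + T − 1/4, g₀(x) := z − κ‖u‖².

Then rank A = 2, and g₀(x) ≥ G(u) on P. Let f := f₀ + f₁, where

f₀ := (p − p°)² + ω(q − q°)², f₁ := θ‖(z,χ₊,χ₋) − (z°,χ₊°,χ₋°)‖².

We choose θ > 0 so small that ‖∇f₁‖ ≤ λ₀c* on P, for all admissible relaxations and all x° ∈ P.

**The starting point.** The proof of Lemma 5 below shows that Λ₁₀(0) = 0. So the unrelaxed inequalities have a solution x¹ with u = 0 and z = 0, which we find by linear programming. It lies in int P. We take x° ∈ int P so close to x¹ that ‖u°‖ ≤ δ and |g₀(x°)| ≤ δ. The precise choice is made in Section 5.

Conditions (C1) and (C2) hold. For t ∈ [0,1] the moving constraint reads g₀(x) ≤ τ, with a level τ = τ(t) ∈ [−T + 1/4, δ].

In the rest of this section, "clean" refers to one fixed sequence for which the origin is clean.

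**Lemma 5.** On the disc of radius 1/2 around a clean point, G_ε − F_ε is η-Lipschitz and has absolute value at most η. Moreover, |G_ε(0)| ≤ δ.

*Proof.* We work within distance 3/4 of the clean point, with grid points satisfying ‖u − γ‖_∞ ≤ 10h. Write ℓ_γ = L‖·‖² + F_ε + e_γ. Taylor's formula gives

−(5/4)L‖u − γ‖² ≤ e_γ(u) ≤ −(3/4)L‖u − γ‖², ‖∇e_γ(u)‖ ≤ (5/2)L‖u − γ‖.

The grid point nearest to u has e_γ(u) ≥ −(5/8)Lh². Those with ‖u − γ‖_∞ > h have e_γ(u) < −(3/4)Lh². Hence

Λ₁ = Λ₁₀ = L‖·‖² + F_ε + e,

where e := max e_γ is 4Lh-Lipschitz, satisfies |e| ≤ Lh², and vanishes at grid points. It follows that |G_ε − F_ε − e| ≤ δ. Since F_ε(0) = 0, both bounds on the values follow.

Let ζ be a subgradient of Ψ_ε at a point u of the smaller disc, let d be a unit vector, and put r := η/(8κ). From rζᵀd ≤ Ψ_ε(u + rd) − Ψ_ε(u) we obtain

(ζ − 2κu − ∇F_ε(u))ᵀd ≤ 2δ/r + (κ + L)r + 4Lh ≤ η/4 + η/4 + η/2.

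This gives the Lipschitz bound. □

Call the sign ε *active* at u if G_ε(u) = G(u). Let u be clean, with β ≥ 1/2. Since F_ε − F_{−ε} = 2εyβ, Lemma 5 and (5) show that

εy ≥ −2η and ε∂_qF_ε(u) ≥ 1/3 if ε is active. (11)

Since (F₊ + F₋)/2 = −p + (2p + 5)(1 − β) and 1 − β ≤ 2y², it follows that

|y| ≤ 2η and |G(u) + p| ≤ 2η if both signs are active. (12)

### 4.4 On the MFCQ

**Lemma 6.** Let x ∈ P lie over a clean point u. Suppose that ζ ∈ R², ‖c‖ ≤ c*, and

(∇g(x) + c)ᵀ(x′ − x) + ζᵀ(u′ − u) ≥ 0 for all x′ ∈ P.

Then z = Ψ(u), and every feasible direction d of U at u satisfies

ζᵀd + max_{ε active} ∇F_ε(u)ᵀd ≥ −2η‖d‖. (13)

*Proof.* If z > Ψ(u), apply (10) to (u,Ψ(u)). Since c*H < 1, this contradicts the hypothesis.

Next apply (10) to u′ = u + rd and z′ = Ψ(u′), with r > 0 small. Lemma 5 gives |z′ − z| ≤ K′r‖d‖, and so |cᵀ(x′ − x)| ≤ ηr‖d‖. Furthermore,

∇g(x)ᵀ(x′ − x) = G(u′) − G(u) + κr²‖d‖².

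Divide by r, let r → 0, and use the Lipschitz bound of Lemma 5. □

**Lemma 7.** If ζ = 0 in Lemma 6, then p = T, both signs are active, |y| ≤ 2η and g(x) < 0.

*Proof.* On the upper side of U we have y ≥ 0, and on the lower side y ≤ 0. On both sides, |y| < 1 implies p < 0 and hence w′ = 0. So the directions in the following table are feasible. The bounds come from (4), (6) and (11).

| Case | Direction d | Upper bound for ∇F_εᵀd, ε active |
|---|---|---|
| y² ≥ 9/16 | −(1,w′) − 2R(0, sgn y) | −1/2 |
| 1/16 ≤ y² ≤ 9/16 | (0, −sgn y) | −1/6 |
| y² ≤ 1/16, p < T | (1,w′) | −3/4 |
| y² ≤ 1/16, p = T, only ε active | (0, −ε) | −1/3 |

In each case ‖d‖ ≤ 4R. As 8Rη < 1/6, each case contradicts (13). What remains is |y| ≤ 1/4 and p = T with both signs active. Then (12) gives |y| ≤ 2η and g(x) ≤ 2η − 1/4 < 0. □

### 4.5 The stationary points

**Lemma 8.** Let x be a stationary point of P₂(t), t ∈ [0,1], over a clean point u. Then:

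(a) ‖u − (−τ, w(−τ))‖ ≤ 3Rη;

(b) f(x′) > f(x) for all x′ ∈ M(t) with x′ ≠ x and ‖u′ − u‖ ≤ 6Rη.

*Proof.* Fix a multiplier λ, and recall that g₀(x) = τ.

**Case I: λ ≤ λ₀.** Since λκ < ω, the function f + λg is strictly convex. By (1), x is its unique minimizer on P. This implies (b).

Comparison with x° gives ω‖u − u°‖² ≤ f(x) ≤ λ₀T, and hence ‖u‖ ≤ η. By (3), δ ≥ τ ≥ G(u) ≥ −p − η ≥ −2η. This implies (a).

**Case II: λ > λ₀.** Lemma 6 applies with ζ = ∇f₀(u)/λ and c = ∇f₁(x)/λ. Thus G(u) = τ and F(u) ≤ 2η. The definition of F then gives β > 1/2, and (3) gives |y| ≤ p + 2η.

*Step 1: ∇f₀(u) is almost horizontal.* Suppose first that p ≤ 1/8. Then |q| = |y| ≤ 1/4. With d = (1,0), (13) and (4) yield

2(p − p°)/λ ≥ 3/4 − 2η.

Hence p − p° ≥ λ₀/4 and p ≥ 4δ. By (3) and Lemma 5 at the origin,

|q| − p ≤ F(u) ≤ τ + δ + η‖u‖ ≤ p/2 + η(p + |q|),

so |q| ≤ 2p.

If p > 1/8, then again p − p° ≥ λ₀/4 and p ≥ 4δ, while |q| ≤ R ≤ 8Rp. In both cases |q − q°| ≤ 12R(p − p°). By the choice of ω,

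∇f₀(u) = α(1,α′) with α ≥ λ₀/2 and |α′| ≤ η. (14)

*Step 2: both signs are active.* Suppose that only ε is active. Since p > 0 and |y| < 1, the direction d = (−η,−ε) is feasible. By (14), ζᵀd ≤ 0. By (11), ∇F_ε(u)ᵀd ≤ ηL − 1/3. This contradicts (13). Hence G₊(u) = G₋(u) = τ, and (a) follows from (12) and |w′| ≤ R.

*Step 3: nearby feasible points lie ahead of u.* Let x′ be as in (b), and write

Δ := u′ − u = Δ₁(1,w′(p)) + Δ₂(0,1).

Then ‖Δ‖ ≤ 2R|Δ₁| + |Δ₂|. For both signs, G_ε(u′) ≤ τ = G_ε(u). Lemma 5 therefore gives

∇F_ε(u)ᵀΔ ≤ (η + L‖Δ‖)‖Δ‖ ≤ ‖Δ‖/(14R).

Choose ε with εΔ₂ = |Δ₂|. By (4) and (11),

|Δ₂|/3 − (2β − 1)Δ₁ ≤ ‖Δ‖/(14R), where 3/4 ≤ 2β − 1 ≤ 1.

If Δ₁ ≤ 0, the left side is at least ‖Δ‖/(3R), so Δ = 0. If Δ₁ > 0, then ‖Δ‖ ≤ (2R + 3)Δ₁ + 3‖Δ‖/(14R), so ‖Δ‖ ≤ 3RΔ₁. By (14) and the convexity of f₀,

f₀(u′) − f₀(u) ≥ (λ₀/2)(1/(3R) − η)‖Δ‖ ≥ 2ηλ₀‖Δ‖.

*Step 4: the remaining variables.* We have Ψ(u′) ≤ z′ ≤ κ‖u′‖² + τ, and both bounds equal z when u′ = u. Hence |z′ − z| ≤ K′‖Δ‖. By (10) there is an x″ ∈ P over (u,z) with ‖x″ − x′‖ ≤ H(1 + K′)‖Δ‖. Then |f₁(x″) − f₁(x′)| ≤ ηλ₀‖Δ‖, and Step 3 gives

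f(x′) ≥ f(x″) + ηλ₀‖Δ‖.

Finally, ∇g(x)ᵀ(x″ − x) = 0. By (1) and strict convexity, f(x″) ≥ f(x), with equality only for x″ = x. If Δ = 0, then x″ = x′ ≠ x. So f(x′) > f(x) in either case. □

## 5 Regularization

It remains to make the stationary points simple. A statement for almost all data, such as Theorem 6 of [14], does not suffice for a deterministic reduction. We compute a suitable perturbation by a Kronecker-type substitution.

**Lemma 9.** Fix d. In time polynomial in n and ℓ, one can compute a point of (0, 2^(−ℓ)]ⁿ that is not a zero of any nonzero integer polynomial of degree at most d with coefficients bounded by 2^ℓ.

*Proof.* Put e_i := Σ_{r=1}^d i^r (dn^d + 1)^r. A sum of at most d of these numbers determines the first d power sums of their indices, and hence the indices with their multiplicities. So the substitution x_i = X^(e_i) maps distinct monomials of degree at most d to distinct powers of X. At X = 2^(−ℓ−2), the lowest nonzero term exceeds the sum of the others in absolute value. □

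**Lemma 10.** The relaxations and the point x° of Section 4.3 can be chosen in polynomial time so that every stationary point is simple.

*Proof.* A minimal dependent set of normals a_j satisfies an integer relation of polynomial length. If these constraints are active at a common point, the relaxations satisfy a corresponding affine equation. This equation is nontrivial unless the set consists of the three sides of U, and these have no common point. Choose the relaxations by Lemma 9 with d = 1. Then J_o(x) is independent for all x ∈ P.

Now let a stationary point x have multipliers with μ_j = μ_l = 0 for two indices j, l ∈ J_o(x). Put I := J_o(x) ∖ {j,l}. Then the four equations

(2), g_j(x_I(ξ)) = 0, g_l(x_I(ξ)) = 0 (15)

have a solution ξ ∈ R³. For fixed I, j, l with I ∪ {j,l} independent, let X be the set of all x° ∈ Rⁿ for which (15) is solvable. Each point of X has the form

x° = x + ½D⁻¹(λ∇g(x) + Σ_{i∈I} μ_i a_i),

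with x in an affine space of dimension n − |I| − 2. There are only n − 1 parameters here, so X has empty interior.

By quantifier elimination, the solvability of four equations of degree at most two in three unknowns depends only on the signs of finitely many fixed integer polynomials in their coefficients. The coefficients of (15) are affine in x°. Hence membership in X depends only on the signs of certain polynomials in x° − x¹. Their degrees are bounded by an absolute constant. After clearing denominators, their coefficients have polynomial length, uniformly in I, j and l.

Choose x° − x¹ by Lemma 9, with ℓ large enough for these polynomials and for the requirements of Section 4.3. Each of the polynomials is then identically zero or nonzero at x°. So membership in X is constant near x°. As X has empty interior, x° ∉ X. □

**Proof of Theorem 2.** Let x ∈ M lie over a clean point. By Lemma 5 and (3),

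(T − p) + min{|y|, 1} ≤ 1/4 + η.

Since w is constant on [T − 1,T], we obtain

‖u − u*‖ ≤ 1/2. (16)

*The reduction.* A solution of PATH₂ involves at most two points of P. Apply Lemma 3(b) to their projections and the origin. We claim that the test solves LINE. Otherwise these projections are clean for a common sequence and have distance greater than 1 from its end point. Then:

- (S) contradicts (16).
- A failure of the MFCQ contradicts Lemmas 1(a) and 7.
- A stationary point that is not simple contradicts Lemma 10.
- A turning point contradicts Lemmas 8(b) and 1(c).
- In the case (V1), the two points satisfy ‖u − u′‖ ≤ 6Rη by Lemma 8(a). Lemma 8(b) then gives f(x) < f(x′) < f(x).

This proves the claim.

*Instances without violations.* By Lemma 3(a), all points are clean for the sequence of marked labels. Lemmas 7 and 1(a) give the EnMFCQ and the MFCQ on every M(t), t ≤ 1. This also implies (C3), so (E1) holds.

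Since G(u*) ≤ −T + η, the set M is nonempty. Hence each P₂(t), t ∈ [0,1], has a global minimizer, and this point is stationary. By Lemma 8 there is no other stationary point. Lemma 1(c) gives continuity and excludes turning points, and Lemma 10 gives simplicity. This proves (E2) and (E3).

By (16), v_N is the integer nearest to q/4 for every x ∈ M. This proves (E4). □

## 6 Some applications

### 6.1 The concave quadratic optimization problem

Pardalos and Vavasis asked whether a quadratic program becomes easier when it has only one local minimizer (see [1, Section 2.2]). Ahmadi and Zhang [1, Theorem 2.9] proved that a polynomial algorithm which decides uniqueness and returns the minimizer would imply P = NP. In the next theorem uniqueness is promised in advance, and it extends to all KKT points.

**Theorem 3.** Minimizing a concave quadratic function with a Hessian of rank two over a polytope is PromiseUEOPL-hard under the promise that there is exactly one KKT point.

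*Proof.* Construct P and g from an instance of LINE without violations. The edges of the fibres of P over (u,z) are parallel to integer vectors of polynomial length. By Lemma 9, choose c with ‖c‖ ≤ c* that is orthogonal to none of these vectors. We minimize g(x) + cᵀx over P.

By Lemmas 6 and 7, every KKT point satisfies

p = T, |y| ≤ 2η, G₊(u) = G₋(u), z = Ψ(u).

On the segment p = T, |y| ≤ 2η, the function G₊ − G₋ differs from 2yβ by a 2η-Lipschitz function. It is therefore strictly increasing in q, so all KKT points lie in one fibre.

On this fibre g is constant, so each KKT point minimizes cᵀx there. By the choice of c this minimizer is unique. Rounding q/4 gives v_N. □

**Remark 3.** With at most one negative eigenvalue, an exact local minimizer of a quadratic function over a polytope can be computed in polynomial time [13, Theorem 5.1]. Under the EnMFCQ, every local minimizer of g on P lies in M. So, unless PromiseUEOPL can be solved in polynomial time, two is the smallest possible rank in Theorem 3 and in the hardness of finding a point of M.

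### 6.2 The first double quadratic problem

In the problem (P₁) of [14], the concave constraint g_{s+1} is fixed. It is accompanied by two convex quadratic constraints g_{s+2} and g_{s+3}, of which the second moves. When g_{s+2} < 0 on the whole polytope, the EnMFCQ for (P₁) is the condition of Section 1 applied to all the other constraints.

**Corollary 2.** Finding a feasible point of (P₁) under the EnMFCQ is PromiseUEOPL-hard, already for a concave constraint of rank two.

*Proof.* We apply the splitting of [14, Section 5.1.1] to an instance with (E1)–(E4). Let C exceed κ‖u‖² and |z| + T on P. On the polytope P × [−C,C], with last coordinate x₀, put

g_{s+1} := x₀ − κ‖u‖², g_{s+2} := x₀² − 4C², g_{s+3} := z + T − 1/4 − x₀.

Then g_{s+2} < 0 and g_{s+1} + g_{s+3} = g, and the feasible set projects onto M. It remains to check the EnMFCQ.

If g_{s+1} and g_{s+3} are both nonnegative, then g ≥ 0 and |x₀| < C. Take the vector ξ given by (E1). Choose its additional component so that the negative number g + ∇gᵀξ is split equally between the two constraints.

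If only g_{s+1} is nonnegative, then x₀ > −C. Take a direction into int P and decrease x₀ sufficiently fast. If only g_{s+3} is nonnegative, then x₀ < C, and we increase x₀ instead. If neither is nonnegative, any direction into the interior of the polytope will do. □
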